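# The Minimax Rate of Decentralized Locally Private Quantile Regression After T Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a peer-to-peer network can estimate a pooled regression quantile under local differential privacy in a given number of communication rounds. Nodes hold heterogeneous data, may query their own records adaptively and repeatedly, and may send messages of any size. We assume a fixed dimension $d\ge2$, bounded nondegenerate covariates, conditional densities bounded above and locally bounded below, and a privacy level $\varepsilon\le1$. On every fixed connected graph of diameter $D$ with $n$ records in total, the minimax error of the worst node after $T$ rounds has order

$$(n\varepsilon^2)^{-\frac12\left\{1-\left(\frac{d-1}{d+1}\right)^{\lfloor T/D\rfloor}\right\}}.$$

Root-$n$ accuracy therefore takes about $(d/2)D\log\log(n\varepsilon^2)$ rounds, although $D$ rounds suffice without privacy. We also find the rate for Hölder densities, and for each node of any directed, time-varying network on a fixed node set. With Lipschitz densities on a fixed graph, all nodes can attain the root-$n$ rate if and only if $T\ge k^\star D$, for an explicit integer $k^\star=\log_2d+O(1)$. At most $D$ further rounds give asymptotically valid confidence regions.

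## 1 Introduction

Quantile regression describes how the center and the tails of a response vary with covariates (Koenker & Bassett, 1978). Its score records only whether an observation lies above or below a hyperplane, which makes it convenient for private data collection. The difficulty is that the useful hyperplane is unknown when a record is queried.

Under local differential privacy (LDP), records are seen only through randomized reports (Kasiviswanathan et al., 2011; Duchi et al., 2018). Private quantile methods use earlier reports to choose later queries. This has been done for a single stream (Liu et al., 2023), for finite domains (Aamand et al., 2025), for clients coordinated by a server (Cai et al., 2026), and for online quantile regression (Liu & Hu, 2026).

In a decentralized system this feedback must travel through a graph. Gu & Chen (2024) treat nonprivate inference for smooth losses. Our starting point is Anonymous (2027), who shows that a gossip recursion for a scalar mixture quantile has the same first-order limit as its server-based version. That result assumes a uniform spectral gap and uses polynomially many communication rounds. It has no converse, and it leaves open conditional quantiles and slowly mixing, directed, or time-varying networks. We ask how much communication any private method needs in these settings.

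Existing lower bounds do not settle this question. Smith et al. (2017) and Dagan & Feldman (2020) study the cost of forbidding interaction in private convex optimization, whereas our nodes interact freely with their own records. The round lower bounds of Arjevani & Shamir (2015) and Scaman et al. (2017) alternate between two distant machines, but they restrict the form of the algorithm. Some restriction is unavoidable without privacy, because a machine could transmit its whole dataset. We show that local privacy alone forces repeated trips across the network.

Our lower bound hides a sequence of increasingly thin ridges in the conditional distributions. A node cannot find its own ridge until it learns a location encoded in the preceding ridge, which is held by a distant node. The idea of such a chain comes from pointer chasing (Nisan & Wigderson, 1993), used under LDP by Joseph et al. (2020), and from the optimization bounds above. The ridges have vanishing moments, as ridgelets do (Candès, 1999).

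Our upper bound uses the fact that a hyperplane meets few cells of a grid. This fact is familiar from private halfspace counting (Muthukrishnan & Nikolov, 2012), and we combine it with hierarchical and factorization mechanisms (Cormode et al., 2019; Edmonds et al., 2020). Exponents that converge geometrically in the number of rounds also arise in batched bandits (Perchet et al., 2016).

Under the design and density conditions of Section 3, we prove the following.

- For fixed $d\ge2$ and a fixed weighted node set, we find the minimax error of every node under every deterministic communication pattern, up to constant factors. The pattern enters through a single integer.
- We deduce the number of rounds that is necessary and sufficient for the server rate. For Hölder densities we construct confidence regions at that rate.
- When the dimension is logarithmic in $n\varepsilon^2$, we show that a bounded number of trips across the network gives only polylogarithmic accuracy. This last result is a lower bound only.

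Section 2 describes the model and the protocol, Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the proofs.

## 2 Methodology

**Notation and definitions.** There are $K\ge2$ nodes. Node $u$ holds $N$ records $(X,Y)\in\mathbb R^d\times\mathbb R$ with law $P_u$, and all records are independent. Put $n=KN$ and $\nu=\varepsilon\sqrt n$, where $0<\varepsilon\le1$. Unmarked vector norms are Euclidean.

**Definition 1** (Private network protocol). There are $T+1$ local phases separated by $T$ communication rounds. In each phase a node makes finitely many queries in sequence. A query specifies one of the node's records and a randomizer, and returns the randomized report. Both choices may depend on public randomness and on all reports known to the node. In round $t$, every node sends everything it knows along the arcs of a known directed graph $\mathcal G_t$. The protocol is $\varepsilon$-LDP if changing one record changes the probability of any event concerning the full collection of reports by a factor of at most $e^\varepsilon$.

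Nodes see only reports. Records may be queried repeatedly, and computation and message size are unrestricted.

**Definition 2** (Traversal number). For $u\ne v$, let $\operatorname{arr}(u,t,v)$ be the first phase at whose start $v$ has received what $u$ knew at the end of phase $t$. Set it to $\infty$ if there is no such phase or if $t=\infty$. Define

$$t_0(v)=1,\qquad t_{j+1}(v)=\max_{u\ne v}\operatorname{arr}(u,t_j(u),v),\qquad k_v=\max\{j:t_j(v)\le T+1\}.$$

Thus $k_v$ counts the successive all-to-all exchanges that can be completed at $v$. By induction, $t_j(v)$ is nondecreasing in $j$. On a fixed undirected graph of diameter $D$, each exchange takes at most $D$ rounds, and exactly $D$ for two nodes at distance $D$. Hence $\min_vk_v=\lfloor T/D\rfloor$.

**Problem formulation.** Fix $\tau\in(0,1)$ and positive weights $p_u$ that sum to one. Define

$$\psi_\theta=X\big(\mathbf 1\{Y<X^\top\theta\}-\tau\big),\qquad g(\theta)=\sum_up_u\,\mathbb E_{P_u}\psi_\theta .$$

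The target is the zero $\theta^\star$ of $g$ in $\Theta=\{\theta:\|\theta\|_1\le1\}$. It minimizes the pooled check loss. For a smoothness index $s\in[0,1]$, set

$$\alpha=\frac{2(1+s)}{d+1+2s},\qquad\beta=\frac{(1+s)(d-1)}{d+1+2s},\qquad a_0=0,\qquad a_{k+1}=\min\{1,\alpha+\beta a_k\}.\tag{1}$$

**One-bit reports.** We use a Gaussian version of the hemisphere mechanism of Duchi et al. (2018). Let $Z$ be a vector computed from one record, with $\|Z\|\le B$, and let $r=\tanh(\varepsilon/2)$. Draw $U\sim N(0,I)$, and then a sign $S\in\{-1,1\}$ with conditional mean $r(\|Z\|/B)\operatorname{sign}(U^\top Z)$. The report is $(U,S)$, and it is decoded as

$$\widetilde Z=\sqrt{\pi/2}\;BSU/r .$$

**Proposition 1** (Privacy and moments). *The report is $\varepsilon$-LDP. Moreover, $\mathbb E(\widetilde Z\mid Z)=Z$ and $\mathbb E\widetilde Z\widetilde Z^\top=\pi B^2I/(2r^2)$. For every vector $a$, the variable $a^\top\widetilde Z$ has sub-Gaussian norm at most $CB\|a\|/\varepsilon$, with $C$ absolute.*

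**Multiscale query.** Take a center $\bar\theta\in\Theta$, a radius $\rho$, and a mesh $\delta$. Let $m=2^\ell$ be the least power of two with $(m-1)\delta\ge2\rho$. The grid points are

$$\theta(z)=\bar\theta-\rho\mathbf 1+\delta z,\qquad z\in\{0,\dots,m-1\}^d,$$

and their convex hull is a cube $\mathcal C$. Write $\psi_z=\psi_{\theta(z)}$. Let $z^{(l)}$ be $z$ with each coordinate rounded down to a multiple of $2^l$. The query vector $Z$ consists of the block $2^{\ell/4}\psi_0$ and the blocks

$$2^{l/4}(\psi_z-\psi_{z^{(l+1)}}),\qquad0\le l<\ell,\quad z=z^{(l)}.$$

Lemma 1 gives the norm bound $B=C_dm^{(d-1)/2}$. Every grid score is a linear function of $Z$, since

$$\psi_z=\psi_0+\sum_{l<\ell}(\psi_{z^{(l)}}-\psi_{z^{(l+1)}}).\tag{2}$$

To estimate $g$, average the decoded reports within each node and combine the averages with weights $p_u$. Then apply (2) and interpolate multilinearly on $\mathcal C$. Call the result $\widehat g$.

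**Decentralized implementation.** A node begins a stage as soon as it has the previous stage's reports from every node.

**Algorithm 1** Multiscale private localization

*Require:* number of stages $k$, sample fractions $w_j$, multipliers $A_j$.

Set $\theta_0=0$ and $\rho_0=1$. For $j=1,\dots,k$:

1. Put $\nu_j=\nu\sqrt{w_j}$, $\ \rho_j'=\max\{\nu_j^{-1},\nu_j^{-\alpha}\rho_{j-1}^\beta\}$, and $\delta=(\rho'_j)^{1/(1+s)}$.
2. In phase $t_{j-1}(u)$, node $u$ applies the query with parameters $(\theta_{j-1},\rho_{j-1},\delta)$ to $\lfloor w_jN\rfloor$ unused records.
3. After receiving all reports of this stage, a node takes $\theta_j\in\arg\min_{\mathcal C\cap\Theta}\|\widehat g\|$, using a common tie-breaking rule. It sets $\rho_j=\min\{2,A_j\rho_j'\}$.

Each record is queried at most once, so the algorithm is $\varepsilon$-LDP. All nodes compute the same iterates, and node $v$ obtains $\theta_k$ whenever $k\le k_v$.

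## 3 Theoretical results

**Assumption 1** (Design). At every node, $\|X\|_\infty\le1$ and $\mathbb EXX^\top\succeq\lambda I$, where $\lambda>0$.

**Assumption 2** (Density regularity). At every node, $Y$ has a conditional density with $f_u(y\mid x)\le f_+$ for all $y$ and $f_u(y\mid x)\ge f_->0$ for $|y|\le1$. If $s>0$, then also $|f_u(y\mid x)-f_u(y'\mid x)|\le L_f|y-y'|^s$. The function $g$ has a zero in $\Theta$.

**Assumption 3** (Weights and sample size). For a constant $b$, we have $p_u\le b/K$ for all $u$. Also, $N\ge\log\nu$.

**Assumption 4** (Nondegenerate class). We have $\lambda\le1/3$. There is a distribution function $F_0$ with $F_0(0)=\tau$ whose density is at most $f_+$ and equals a constant $f_0\in(f_-,f_+)$ on $[-1,1]$. If $s>0$, this density has Hölder constant less than $L_f$.

The case $s=1$ is the regression analogue of the Lipschitz condition of Anonymous (2027). The case $s=0$ imposes no continuity. Assumption 4 concerns only the constants of the class, and is used only for lower bounds.

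Let $R_v$ be the infimum of all $\rho$ for which some $\varepsilon$-LDP protocol gives node $v$ an estimator with

$$\mathbb P(\|\widehat\theta-\theta^\star\|\le\rho)\ge2/3$$

for all $(P_1,\dots,P_K)$ satisfying Assumptions 1–2. Unless stated otherwise, constants depend only on $d,s,\tau$, and the constants in the assumptions.

**Theorem 1** (Minimax rate at each node). *Let $d\ge2$ and $s\in[0,1]$, and let Assumptions 1–4 hold. There are constants $c,C,\nu_0>0$ such that, for $\nu\ge\nu_0$, every $T$, every sequence $\mathcal G_1,\dots,\mathcal G_T$, and every node $v$,*

$$c\,\nu^{-a_{k_v}}\le R_v\le C\,\nu^{-a_{k_v}}.$$

*The constant $c$ may also depend on $\min_up_u$. Algorithm 1 attains the upper bound. The lower bound holds even if all nodes have the same known covariate law and the pooled conditional $\tau$-quantile is exactly linear.*

The constants do not depend on $T$ or on the graphs. Taking $k_v$ large shows that $\nu^{-1}$ is the minimax rate under unlimited interaction. We call it the server rate.

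**Corollary 1** (Rounds needed for the server rate). *In Theorem 1, fix the weights and a connected undirected graph of diameter $D$. Then $\max_vR_v\asymp\nu^{-a_{\lfloor T/D\rfloor}}$. As $\nu\to\infty$, the following hold.*

*(i) If $s=0$, then $a_k=1-\{(d-1)/(d+1)\}^k$. All nodes can attain the server rate if and only if*

$$\frac TD\ge\frac{\log\log\nu}{\log\{(d+1)/(d-1)\}}-O(1).$$

*(ii) If $s>0$, then $k^\star=\min\{k:a_k=1\}$ is finite. All nodes can attain the server rate if and only if eventually $T\ge k^\star D$. For fixed $s$, we have $k^\star=\log_{1+s}d+O(1)$.*

The threshold in (ii) is exact to a single round. With $k^\star D-1$ rounds, some node loses a power of the sample size. For Lipschitz densities, (1) gives the following values.

| Dimension $d$ | 2–5 | 6–17 | 18–46 |
|---|---|---|---|
| Rounds necessary and sufficient | $2D$ | $3D$ | $4D$ |

The number of nodes may also grow with the sample size.

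**Corollary 2** (Growing graphs). *Under the conditions of Theorem 1, consider a static connected undirected graph of diameter $D$. Suppose two sets of nodes, each of weight at least $p$, are at distance $\Delta\ge1$. Then*

$$c(p)\,\nu^{-a_{\lfloor T/\Delta\rfloor}}\le\max_vR_v\le C\,\nu^{-a_{\lfloor T/D\rfloor}},$$

*with constants independent of $K$.*

For example, take equally weighted cycles with $K\to\infty$, and let $T/D$ converge to a noninteger. Two short opposite arcs then make the two exponents equal.

We next turn to inference. Run $k-1$ stages of Algorithm 1 with $w_j=(\log\nu)^{-1/2}$ and $A_j=\log\nu$, and call the result $\widetilde\theta$. Put $h=\nu^{-1/(1+s)}$. In stage $k$, each node splits its unused records in two.

- A group of $\lfloor(\log\nu)^{-1/2}N\rfloor$ records reports the matrix with columns $(\psi_{\widetilde\theta+he_i}-\psi_{\widetilde\theta})/h$, using $B=d/h$. The weighted average is $\widehat H$.
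- The remaining $N_0$ records report $\psi_{\widetilde\theta}$, using $B=\sqrt d$. The weighted average is $\bar g$, and the sample covariance at node $u$ is $\widehat\Sigma_u$.

Define

$$\widehat\theta=\widetilde\theta-\widehat H^{-1}\bar g,\qquad\widehat V=\sum_up_u^2\widehat\Sigma_u/N_0 .$$

**Theorem 2** (Node-wise inference). *Let $d\ge2$ and $s\in(0,1]$, and let Assumptions 1–3 hold. Fix $k$ with $(1+s)a_{k-1}>1$, for example $k=k^\star+1$. Every node with $k_v\ge k$ can compute $(\widehat\theta,\widehat H,\widehat V)$. Along any sequence of models and networks with $\nu\to\infty$,*

$$\widehat V^{-1/2}\widehat H(\widehat\theta-\theta^\star)\xrightarrow{d}N(0,I_d).$$

*The resulting Wald regions have diameter $O_p(\nu^{-1})$.*

Finally, the cost of communication increases when the dimension grows.

**Theorem 3** (Growing dimension). *Let Assumptions 1, 2, and 4 hold, with $d\ge\max\{2,\log\nu\}$ and $k_v<d$. Then*

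$$R_v\ge d^{-C(k_v+1)}\quad\text{if }s=0,\qquad\qquad R_v\ge d^{-C(1+s)^{k_v}}\quad\text{if }s>0.$$

*Here $C$ may depend on $\min_up_u$ but does not depend on $d$.*

For $d=\lceil\log\nu\rceil$, any polynomial rate therefore needs $\Omega(\log\nu/\log\log\nu)$ traversals when $s=0$, and $\Omega(\log\log\nu)$ when $s>0$.

**Remark** (Privacy and heterogeneity are both needed). Without privacy, the nodes can exchange all records in $D$ rounds and then simulate any protocol. With privacy but identical laws and fixed $K$, a node can run all stages on its own records and reach the server rate without communicating.

## 4 Concluding remarks

In fixed dimension and on a fixed weighted node set, the accuracy of private decentralized quantile regression is determined by the traversal number. Repeated queries and local adaptivity do not improve on the rate of a protocol that collects one private bit per record.

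The results are worst-case over heterogeneous laws, and the multiplicative constants are not sharp. Algorithm 1 sends messages of polynomial size, so the effect of a bandwidth limit remains open. We do not treat $d=1$, give a matching upper bound for Theorem 3, or close the gap in Corollary 2 for growing expanders. The lower bounds also require that nodes see only privatized reports. They do not apply to nodes trusted with raw records.

## A Technical proofs

Write $L=\log\nu$ and $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $\mathrm{TV}\le\mathsf H$ and

$$\mathbb E_P\varphi\le2\,\mathbb E_Q\varphi+2\,\mathsf H^2(P,Q)\qquad(0\le\varphi\le1).\tag{3}$$

The latter follows from $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$.

### A.1 Technical lemmas

**Lemma 1** (Norm of the query). *For $d\ge2$, the multiscale query satisfies $\|Z\|\le C_dm^{(d-1)/2}$. Each coordinate of each $\psi_z$ equals $a^\top Z$ for a fixed vector $a$ with $\|a\|\le2$.*

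*Proof.* Partition the grid into $M^d$ cubes of side $2^{l+1}$, where $M=m/2^{l+1}$. After reflecting coordinates, the indicator $z\mapsto\mathbf 1\{Y<X^\top\theta(z)\}$ is nondecreasing in each coordinate. Along a diagonal of cubes in direction $\mathbf 1$, it is therefore nonconstant on at most one cube. There are at most $dM^{d-1}$ diagonals.

Each cube contributes $2^d$ blocks at level $l$. These vanish if the indicator is constant on the cube, and otherwise have squared norm at most $2^{l/2}d$. Hence

$$\|Z\|^2\le d\,2^{\ell/2}+d^22^d\sum_{l<\ell}2^{l/2}(m/2^{l+1})^{d-1}\le C_d^2m^{d-1},$$

because $d-1>1/2$. By (2), $\|a\|^2\le\sum_{l\ge0}2^{-l/2}<4$. □

**Lemma 2** (One stage). *Let $d\ge2$, and let Assumptions 1–3 hold. Suppose $w_jN\ge1$ and $\nu_j\ge1$. Conditionally on any outcome of the earlier stages with $\|\theta_{j-1}-\theta^\star\|\le\rho_{j-1}$,*

$$\mathbb P(\|\theta_j-\theta^\star\|>t\rho'_j)\le Ce^{-ct}\qquad(t>0).$$

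*Proof.* Abbreviate $\rho=\rho_{j-1}$ and $\rho'=\rho_j'=\delta^{1+s}$. The definition of $\rho'$ gives

$$\max\{1,\rho/\delta\}^{(d-1)/2}/\nu_j\le\rho'.$$

Also, $m\le6\max\{1,\rho/\delta\}$. Since $\rho\le2$, we have $\rho'\le4$ and hence $\rho'\le C\delta$.

The records of this stage are fresh, and $\sum_up_u^2\le b/K$. By Proposition 1 and Lemma 1, each coordinate of $\widehat g-g$ at a grid point is centered and sub-Gaussian with parameter $Cm^{(d-1)/2}/\nu_j\le C\rho'$. Define

$$\xi=\max_z\frac{\|\widehat g(\theta(z))-g(\theta(z))\|}{\rho'\,(1+\|\theta(z)-\theta^\star\|/\delta)^{1/2}}.$$

A union bound over the lattice of mesh $\delta$ gives, for $t\ge1$,

$$\mathbb P(\xi>t)\le C\sum_z\exp\{-ct^2(1+\|\theta(z)-\theta^\star\|/\delta)\}\le Ce^{-ct^2}.$$

The function $g$ is Lipschitz. If $s>0$, its Jacobian $\sum_up_u\mathbb E_{P_u}[XX^\top f_u(X^\top\theta\mid X)]$ is $s$-Hölder. Multilinear interpolation uses convex weights and reproduces affine functions, so its error is at most $C\delta^{1+s}$ in both cases. Thus, on $\mathcal C$,

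$$\|\widehat g(\theta)-g(\theta)\|\le C\rho'\big\{1+\xi\,(1+\|\theta-\theta^\star\|/\delta)^{1/2}\big\}.\tag{4}$$

On $\Theta$ we have $|X^\top\theta|\le1$, and therefore $(\theta-\theta^\star)^\top g(\theta)\ge\lambda f_-\|\theta-\theta^\star\|^2$. Since $\theta^\star\in\mathcal C\cap\Theta$, we also have $\|\widehat g(\theta_j)\|\le\|\widehat g(\theta^\star)\|$. Put $E=\|\theta_j-\theta^\star\|$ and apply (4) at $\theta_j$ and $\theta^\star$. This gives

$$E\le C\rho'\big(1+\xi+\xi\sqrt{E/\delta}\big).$$

Using $\rho'\le C\delta$, we obtain $E\le C(1+\xi^2)\rho'$. The tail bound for $\xi$ completes the proof. □

For the lower bounds, fix a smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$\Psi(t)=\binom{2d}{d}^{-1}\sum_{l=-d}^d(-1)^l\binom{2d}{d+l}\chi(t-4l).$$

Then $\Psi=1$ on $[-1,1]$, and $\Psi=0$ outside $[-6d,6d]$. The translates do not overlap, so $\Psi'$ and $\Psi''$ are bounded by absolute constants.

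**Lemma 3** (Bessel inequality for ridges). *Let $X$ be uniform on $[-1,1]^d$. There is an absolute constant $C$ such that, for every square-integrable $\phi$,*

$$\sum_{z\in\mathbb Z^d}\Big|\mathbb E\int\phi(X,t)\Psi'(t-X^\top z)\,dt\Big|^2\le C^d\,\mathbb E\int\phi(X,t)^2\,dt.$$

*Proof.* Fix $\omega\ne0$. The functions $e^{i\omega x^\top z}$, $z\in\mathbb Z^d$, are orthogonal on each cube of side $2\pi/|\omega|$. Cover $[-1,1]^d$ with $\lceil|\omega|/\pi\rceil^d$ disjoint such cubes. Apply Cauchy–Schwarz across cubes and Bessel's inequality within each cube. For any function $q$, this gives

$$\sum_z|\mathbb E\,q(X)e^{i\omega X^\top z}|^2\le W(\omega)\,\mathbb E|q(X)|^2,\qquad W(\omega)=(1+\pi/|\omega|)^d.\tag{5}$$

Let $\mathcal F$ be the Fourier transform in $t$. By Plancherel's identity, the quantity indexed by $z$ in the lemma equals

$$\frac1{2\pi}\int\overline{\mathcal F\Psi'(\omega)}\;\mathbb E\big[\mathcal F\phi(X,\omega)e^{i\omega X^\top z}\big]\,d\omega.$$

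Apply Cauchy–Schwarz with weight $W$, sum over $z$, and use (5). The sum in the lemma is then at most

$$\frac1{2\pi}\int|\mathcal F\Psi'|^2W\,d\omega\;\cdot\;\mathbb E\int\phi^2\,dt.$$

The binomial theorem gives $|\mathcal F\Psi'(\omega)|\le|\mathcal F\chi'(\omega)|(2\sin2\omega)^{2d}$. Since $(2\sin2\omega)^4(1+\pi/|\omega|)\le16(1+2\pi)$, the first factor is at most $C^d$. □

Call a set of (node, phase) pairs *closed* if, with each pair, it contains every pair whose reports are known there. Unions and intersections of closed sets are closed. The transcript $V$ of a closed set consists of its reports and the public randomness.

We use the standard product structure of interactive protocols (see Duchi & Rogers, 2019). Given record values $(o_i)$, the density of $V$ is $\prod_iq_i(V;o_i)$, where $q_i$ is the product of the conditional densities of the reports on record $i$. The factor $q_i$ depends only on those reports and on what their node knew when requesting them. Privacy gives $q_i(V;o)\le e^\varepsilon q_i(V;o')$. For independent records with laws $P_i$, the density of $V$ is therefore $\prod_i\int q_i\,dP_i$.

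**Lemma 4** (Perturbing a transcript). *Let $I$ be a set of records. Let $\gamma$ be a signed measure such that $P_i\pm\gamma$ are probability measures for all $i\in I$. Put*

$$\zeta_i(V)=\int\phi_i\,d\gamma,\qquad\phi_i=\frac{q_i(V;\cdot)}{\int q_i\,dP_i}-1.$$

*Then $|\phi_i|\le2\varepsilon$. If $\mathbb M$ and $\mathbb M_+$ are the laws of $V$ before and after adding $\gamma$ to each $P_i$ with $i\in I$, then*

$$\mathsf H^2(\mathbb M,\mathbb M_+)\le6\,\mathbb E_{\mathbb M}\min\Big\{1,\sum_{i\in I}\zeta_i^2\Big\}.$$

*Proof.* The first claim follows from $e^\varepsilon-1\le2\varepsilon$. The likelihood ratios for adding and subtracting $\gamma$ are $\Lambda_\pm=\prod_{i\in I}(1\pm\zeta_i)$. Both have mean one, and $|\zeta_i|\le1$.

Put $\varphi=\min\{1,\sum_i\zeta_i^2\}$. Then $1-\varphi\le\Lambda_+\Lambda_-\le1$, so

$$\mathbb E\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2=2-2\,\mathbb E\sqrt{\Lambda_+\Lambda_-}\le2\,\mathbb E\varphi.$$

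The number $(\Lambda_+\Lambda_-)^{1/4}$ lies between $\sqrt{\Lambda_+}$ and $\sqrt{\Lambda_-}$, and is within $\varphi$ of one. Hence $|1-\sqrt{\Lambda_+}|\le|\sqrt{\Lambda_+}-\sqrt{\Lambda_-}|+\varphi$. Square and take expectations. □

### A.2 Proof of Proposition 1

The vector $U$ is independent of the record. Given $U$, each value of $S$ has probability between $(1-r)/2$ and $(1+r)/2$, and the ratio of these numbers is $e^\varepsilon$. Unbiasedness follows from $\mathbb E[U\operatorname{sign}(U^\top Z)\mid Z]=\sqrt{2/\pi}\,Z/\|Z\|$ for $Z\neq0$. The other claims follow from $S^2=1$ and $r\asymp\varepsilon$. □

### A.3 Proof of Theorem 1: upper bound

Let $k_0=k^\star$ if $s>0$. This integer is finite because the affine function $a\mapsto\alpha+\beta a-a$ is positive at both $0$ and $1$. If $s=0$, then $a_k=1-\beta^k$, and we let $k_0$ be the least integer with $\beta^{k_0}L\le1$. In both cases $\nu^{-a_{k_0}}\le e/\nu$, so it suffices to run $k=\min\{k_v,k_0\}$ stages.

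For stage $j$, put $i=k-j+1$, $w_j=1/(2i^2)$, and $A_j=Ai$. The fractions sum to less than one. Since $k=O(\log L)$, the conditions of Lemma 2 hold for large $\nu$. For a large constant $A$, all the inequalities $\|\theta_j-\theta^\star\|\le\rho_j$ then hold with probability at least $1-C\sum_ie^{-cAi}\ge2/3$.

Let $y_j=\max\{0,\log(\rho_j\nu^{a_j})\}$. By (1) and $\alpha\le1$,

$$y_0=0,\qquad y_j\le\beta y_{j-1}+\log(\sqrt2Ai^2).$$

Therefore $y_k\le\sum_{i=1}^k\beta^{i-1}\log(\sqrt2Ai^2)$. This is bounded for $s=0$ because $\beta<1$, and for $s>0$ because $k\le k^\star$. Hence $\rho_k\le C\nu^{-a_k}$. □

### A.4 Proof of Theorem 1: lower bound

A *relay of length $J$ and weight $p$ ending at $v$* consists of node sets $\mathcal S_1,\dots,\mathcal S_{J+1}$ and times $\sigma_1,\dots,\sigma_{J+1}$, with $\sigma_1=1$, $\sigma_{J+1}>T+1$, and $v\in\mathcal S_{J+1}$. For each $j\le J$ we require that:

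- $\mathcal S_j$ is disjoint from $\mathcal S_{j+1}$ and has total weight $p(\mathcal S_j)\ge p$;
- no report made in $\mathcal S_j$ in phase $\sigma_j$ or later is known in $\mathcal S_{j+1}$ before phase $\sigma_{j+1}$.

There is such a relay with $J=k_v+1$ and $p=\min_up_u$. To construct it, put $u_{J+1}=v$. Working backward, choose $u_j\ne u_{j+1}$ attaining the maximum that defines $t_j(u_{j+1})$. Take $\mathcal S_j=\{u_j\}$ and $\sigma_j=t_{j-1}(u_j)$.

It therefore suffices to prove that any relay of length $J=k+1$ and weight $p$ implies

$$R_v\ge c(p)\,\nu^{-a_k}.\tag{6}$$

*Step 1: scales and hidden locations.* Let $c_0\le1/2$ be a small constant, and let $C_1$ be the absolute constant in (9) below. Neither depends on $d$. Start from $\delta_1=1/(7d)$, and for $j=1,\dots,J$ define

$$\rho_j=\frac{c_0\,p\,\delta_j^{1+s}}{d\,(J-j+1)^2},\qquad\delta_{j+1}=\frac{\rho_j}{m_j}.$$

Here $m_J=4$ and, for $j<J$,

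$$m_j=\Big\lceil\big(16\,C_1^d\,24^{J-j}\,\nu^2\rho_j^{2+2s}\big)^{1/(d+1+2s)}\Big\rceil.\tag{7}$$

Draw $z_1,\dots,z_J$ independently, with $z_j$ uniform on $\{0,\dots,m_j-1\}^d$. Put $\vartheta_1=0$ and $\vartheta_{j+1}=\vartheta_j+\delta_{j+1}z_j$. We have $\|\vartheta_{j+1}-\vartheta_j\|_1\le d\rho_j\le\delta_j/2$ and $\delta_{j+1}\le\delta_j/2$. Consequently,

$$\|\vartheta_l-\vartheta_j\|_1\le\delta_j\qquad(l\ge j).\tag{8}$$

*Step 2: the models.* At every node, let $X$ be uniform on $[-1,1]^d$. In model $0$, the response is independent of $X$ and has distribution function $F_0$. Model $j$ is obtained from model $j-1$ by adding the ridge

$$-\frac{f_0}{p(\mathcal S_j)}\;x^\top(\vartheta_{j+1}-\vartheta_j)\;\Psi\Big(\frac{y-x^\top\vartheta_j}{\delta_j}\Big)$$

to the conditional distribution function at each node of $\mathcal S_j$. Let $\gamma_j$ be the resulting change in the law of a record. Model $j$ depends only on $z_1,\dots,z_j$.

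Every ridge is supported in $|y|\le7d\delta_1=1$. Its derivative in $y$ has supremum and $s$-Hölder constant at most

$$\frac{Cd\rho_j}{p\,\delta_j^{1+s}}=\frac{Cc_0}{(J-j+1)^2}.$$

These bounds sum to at most $2Cc_0$. For small $c_0$, Assumption 4 therefore ensures that all the density conditions hold, even if the signs of some ridges are reversed.

At $y=x^\top\vartheta_{J+1}$, every factor $\Psi$ equals one, by (8). The pooled conditional distribution function of model $J$ at that point is thus

$$\tau+f_0x^\top\vartheta_{J+1}-f_0\sum_{j\le J}x^\top(\vartheta_{j+1}-\vartheta_j)=\tau.$$

So model $J$ has a linear pooled conditional quantile, with $\theta^\star=\vartheta_{J+1}\in\Theta$.

*Step 3: a ridge is hard to see without its location.* Let $1\le j<J$, and fix all hidden vectors except $z_j$. Let $\phi$ be a function of one record that does not depend on $z_j$, with $|\phi|\le2\varepsilon$. Substituting $y=x^\top\vartheta_j+\delta_{j+1}t$ gives

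$$\int\phi\,d\gamma_{j+1}=\mathbb E\int\widetilde\phi(X,t)\,\Psi'(t-X^\top z_j)\,dt,$$

where

$$\widetilde\phi(x,t)=-\frac{f_0\,\delta_{j+2}\,x^\top z_{j+1}}{p(\mathcal S_{j+1})}\;\phi(x,x^\top\vartheta_j+\delta_{j+1}t)\;\mathbf 1\{|t|\le7dm_j\}.$$

The indicator can be inserted because of the support of $\Psi'$. The function $\widetilde\phi$ does not depend on $z_j$, and $|\widetilde\phi|\le2\varepsilon d\rho_{j+1}/p\le2\varepsilon\delta_{j+1}^{1+s}$. Lemma 3 and (7) now give

$$n\,\mathbb E_{z_j}\Big(\int\phi\,d\gamma_{j+1}\Big)^2\le C_1^d\,\nu^2\,\delta_{j+1}^{2+2s}\,m_j^{1-d}\le\frac{24^{-(J-j)}}{16}.\tag{9}$$

*Step 4: induction along the relay.* Let $V_j$ be the transcript known collectively to $\mathcal S_{j+1}$ at the end of phase $\min\{\sigma_{j+1}-1,T+1\}$. Write $\mathbb M_l(V)$ for the law of a transcript $V$ in model $l$. With $\mathbb E_z$ averaging over all hidden vectors, define

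$$h_j=\mathbb E_z\,\mathsf H^2\big(\mathbb M_j(V_j),\mathbb M_{j+1}(V_j)\big),\qquad0\le j<J.$$

The transcript $V_0$ contains no reports, so $h_0=0$.

Models $j-1$ and $j$ differ only at $\mathcal S_j$. By the relay property, every report from $\mathcal S_j$ that belongs to $V_j$ also belongs to $V_{j-1}$. The product formula then shows that $V_j$ and $V_j\cap V_{j-1}$ have the same likelihood ratio between these two models. They therefore have the same Hellinger distance, and data processing gives

$$\mathbb E_z\,\mathsf H^2\big(\mathbb M_{j-1}(V_j),\mathbb M_j(V_j)\big)\le h_{j-1}\qquad(1\le j\le J).\tag{10}$$

For $1\le j<J$, apply Lemma 4 to $V_j$ in model $j$, adding $\gamma_{j+1}$ to the records in $\mathcal S_{j+1}$. Then use (3) and (10) to move the expectation to model $j-1$. This yields

$$h_j\le12h_{j-1}+12\,\mathbb E_z\,\mathbb E_{\mathbb M_{j-1}(V_j)}\sum_i\Big(\int\phi_i\,d\g_{j+1}\Big)^2,$$

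where $d\g_{j+1}$ denotes integration against $\gamma_{j+1}$.

Because $\mathcal S_j$ and $\mathcal S_{j+1}$ are disjoint, the record laws that normalize $\phi_i$ depend only on $z_1,\dots,z_{j-1}$. In model $j-1$, the vector $z_j$ is independent of $V_j$ and the other hidden vectors. Conditionally on those variables, (9) applies to each $\phi_i$. Hence

$$h_j\le12h_{j-1}+\frac{12\cdot24^{-(J-j)}}{16},\qquad\text{so}\qquad h_{J-1}\le\frac1{16}\sum_{i\ge1}2^{-i}=\frac1{16}.$$

The estimator at $v$ is a function of $V_J$. Given $z_1,\dots,z_{J-1}$, the $4^d$ possible values of $\vartheta_{J+1}$ are at least $\rho_J/4$ apart. In model $J-1$, the estimator is independent of $z_J$. It is therefore at distance less than $\rho_J/8$ from $\vartheta_{J+1}$ with probability at most $4^{-d}$. By (10), the same probability in model $J$ is at most $4^{-d}+1/4<2/3$. We conclude that

$$R_v\ge\rho_J/8.\tag{11}$$

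*Step 5: the parametric bound.* Compare model $0$ with the model that has the first ridge at all nodes, with $\vartheta_2=(c/\nu)e_1$. For the full transcript, $|\zeta_i|\le Cc\varepsilon/\nu$. Lemma 4 makes the total variation distance less than $1/3$ for small $c$. The two targets differ by $c/\nu$, so

$$R_v\ge c/(2\nu)\tag{12}$$

for every communication pattern.

*Step 6: evaluating the scales.* Constants may now depend on $d$ and $p$. Put $x_j=\log(1/\rho_j)$. Applying $\lceil a\rceil\le2\max\{1,a\}$ in (7) gives

$$x_1\le CJ,\qquad x_{j+1}\le\max\{(1+s)x_j,\ \alpha L+\beta x_j\}+C(J-j)\quad(j<J).\tag{13}$$

Suppose first that $s>0$. If $k\ge k^\star$, then (12) proves (6). Otherwise $J$ is bounded and $a_j<1$ for $j\le k$. The maps $a\mapsto(1+s)a$ and $a\mapsto\alpha+\beta a$ both equal one at $a=1/(1+s)$, and the second is larger to the left of that point. Hence $(1+s)a_{j-1}\le a_j$ for $j\le k$. Induction in (13) gives $x_J\le a_kL+C$, and (11) proves (6).

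Suppose now that $s=0$, so that $\alpha=1-\beta$. With $y_j=L-x_j$, (13) becomes

$$y_1\ge L-CJ,\qquad y_{j+1}\ge\min\{y_j,\beta y_j\}-C(J-j).$$

Put $A=1/(1-\beta)$ and $\bar y_j=\beta^{j-1}L-CA(J-j+A)$. Then $\bar y_1\le y_1$ and $\bar y_{j+1}=\beta\bar y_j-C(J-j)$. Let

$$C'=\sup_{i\ge0}\beta^iCA(i+A)<\infty.$$

If $\beta^kL\ge C'$, all the $\bar y_j$ are nonnegative, so induction gives $y_j\ge\bar y_j$. In particular, $\rho_J\ge c\nu^{-1+\beta^k}$, and (11) proves (6). If $\beta^kL<C'$, then $\nu^{-a_k}\le e^{C'}/\nu$, and (12) proves (6). □

### A.5 Proofs of Corollaries 1 and 2

Theorem 1 and $\min_vk_v=\lfloor T/D\rfloor$ give the first assertion of Corollary 1. The server rate holds exactly when $(1-a_{\lfloor T/D\rfloor})L$ stays bounded. This proves both equivalences. One run of Algorithm 1 with $\min\{\lfloor T/D\rfloor,k_0\}$ stages serves all nodes at once.

For fixed $s>0$ and large $d$, we have $\beta>1$ and $a_k=\min\{1,\alpha(\beta^k-1)/(\beta-1)\}$. Thus $a_k=1$ if and only if

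$$\beta^k\ge\frac{s(d-1)}{2(1+s)}.$$

Since $\log\beta=\log(1+s)-O(1/d)$, it follows that $k^\star=\log_{1+s}d+O(1)$.

For Corollary 2, the upper constant in Theorem 1 does not depend on $K$. For the lower bound, let $\mathcal S_j$ alternate between the two given sets. Take $\sigma_j=1+(j-1)\Delta$ and $J=\lfloor T/\Delta\rfloor+1$. This is a relay of weight $p$, so (6) applies. □

### A.6 Proof of Theorem 2

By Lemma 2 and (1), with probability tending to one,

$$\|\widetilde\theta-\theta^\star\|\le\nu^{-a_{k-1}+o(1)}\le h.$$

Also, $N_0/N\to1$. Let $H$ be the Jacobian of $g$ at $\theta^\star$, so that $H\succeq\lambda f_-I$. The finite differences have bias $O(h^s)$, and by Proposition 1 their noise is $O_p(L^{1/4}/(h\nu))$. Hence $\|\widehat H-H\|=O_p(\nu^{-s/(1+s)+o(1)})$. Now

$$\widehat H(\widehat\theta-\theta^\star)=-\{\bar g-g(\widetilde\theta)\}+(\widehat H-H)(\widetilde\theta-\theta^\star)-\{g(\widetilde\theta)-H(\widetilde\theta-\theta^\star)\}.$$

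The last two terms are $o_p(\nu^{-1})$, because $a_{k-1}>1/(1+s)$.

Condition on $\widetilde\theta$. The first term is a sum of independent centered vectors. A decoded report at node $u$ has covariance

$$\frac{\pi d}{2r^2}I-g_ug_u^\top,\qquad g_u=\mathbb E_{P_u}\psi_{\widetilde\theta},\qquad\|g_u\|^2\le d.$$

Its eigenvalues have order $\varepsilon^{-2}$, and the report has fourth moment $O(\varepsilon^{-4})$. Since $1/K\le\sum_up_u^2\le b/K$, the conditional covariance $V$ of $\bar g$ has eigenvalues of order $\nu^{-2}$.

The Lyapunov ratio is at most $C\nu^4\varepsilon^{-4}N_0^{-3}\sum_up_u^4=O(1/n)$. The matrix $\widehat V$ is conditionally unbiased for $V$, and each of its entries has variance $O(\nu^{-4}/n)$. These bounds are uniform in $\widetilde\theta$. Lyapunov's theorem and Slutsky's lemma give the normal limit, and the eigenvalue bounds give the diameter of the regions. □

### A.7 Proof of Theorem 3

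Steps 1–4 of Section A.4 use no dimension-dependent constants beyond those displayed. Take $J=k_v+1\le d$. Since $\nu\le e^d$ and $\rho_j\le1$, formula (7) gives $m_j\le C$ with $C$ absolute. Therefore $x_j=\log(1/\rho_j)$ satisfies

$$x_1\le C\log d,\qquad x_{j+1}\le(1+s)x_j+C\log d,$$

with $C$ independent of $d$. It follows that $x_J\le C\log d\sum_{i=0}^{k_v}(1+s)^i$. Both bounds now follow from (11). □
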